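# Matching the Oracle's Step Sizes for Optimal Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many passes over the data sparse linear regression requires when the design satisfies only a restricted eigenvalue condition, with constant $\gamma$. We show that $\widetilde O(\sqrt{\rho/\gamma})$ matrix-vector products suffice, where $\rho\ge1$ bounds the Gram matrix of the *true support alone*. Beyond normalization, no upper bound is placed on the other columns. For constant $\rho$ and $\gamma$, the estimator runs in nearly linear time, attains the minimax rate, and attains the rate of oracle least squares on strong signals. The underlying optimization result needs no eigenvalue condition. Up to logarithmic factors, multiplicative updates with a randomized spectral filter match accelerated gradient descent run with the best coordinate-wise step sizes for the unknown solution. Randomization is necessary. On instances that our algorithm solves with poly-logarithmically many products, every deterministic algorithm needs a number polynomial in the sparsity.

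## 1 Introduction

In sparse linear regression one observes $y=Xw^\star+\xi$, where $X\in\mathbb R^{n\times d}$ and $w^\star$ has an unknown support $S$ of size $k\ge1$. The natural benchmark is an oracle that knows $S$ and runs least squares on the columns $X_S$.

The statistical price of not knowing $S$ is well understood. Under a restricted eigenvalue (RE) condition it is a logarithmic factor [2], and that factor disappears for strong signals [3]. The RE condition bounds the curvature of the loss only from below, so it permits strongly correlated features.

The computational price is less clear. Fast rates for gradient methods also require an upper bound on the curvature in *all* sparse directions [4, 5, 6]. A group of correlated features can make this bound of order $k$, even if none of them belongs to $S$. The oracle is unaffected, since it gives those features step size zero.

Vaškevičius, Kanade and Rebeschini [1] approach both questions through multiplicative updates. With a coordinate-wise step size schedule, their method attains the minimax rate, adapts to strong signals, and stops after $\widetilde O(1)$ iterations. They assume a restricted isometry property (RIP) with constant $\widetilde O(1/\sqrt k)$, and they ask whether RE would be enough. They also observe that knowledge of $w^\star$ would suggest a step size for each coordinate. We show that one can compete with the best such choice without that knowledge.

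### 1.1 Our Contributions

**Oracle step sizes.** For any normalized design and any smooth convex loss, we match the guarantee of accelerated gradient descent with the best stable vector of step sizes, chosen in hindsight for each comparator (Theorem 1).

**Sparse recovery under RE.** We deduce an estimator whose cost depends on the irrelevant features only through the RE constant and logarithmic factors (Theorem 2). When $\gamma$ is constant and $X_S$ is well conditioned, it has the $\ell_2$ rate, the instance adaptivity and the nearly linear running time sought in [1]. For Gaussian designs it needs only $n\gtrsim k\log d$ samples.

**Necessity of randomization.** Under RE, every deterministic method needs $\Omega(k^{1/8})$ products, even if the columns of $X_S$ are orthogonal. Methods that treat coordinates symmetrically need $\Omega(k^{1/3})$ iterations (Theorem 3). In particular, the running time proved in [1] does not extend to RE for the algorithms of that paper.

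### 1.2 Related Work

**Sparse Recovery.** Proximal and homotopy methods converge linearly under two-sided restricted eigenvalue conditions [4, 5, 7]. Acceleration gives the square root of the restricted condition number [6], which involves the worst support and can be of order $k/\gamma$. Kelner et al. [8] obtain nearly linear time when adversarial *rows* are added to an RIP matrix, whereas our difficulty comes from columns. Our statistical argument adapts Zhang's multi-stage relaxation [3], and the form of our error bound is his. The new part of Theorem 2 is its cost.

**First-Order Complexity.** Acceleration in the $\ell_1$ geometry [9] needs only normalized columns. At the accuracy relevant to sparse recovery it costs about $\sqrt k$ products. The matrix game solver of Karmarkar, O'Carroll and Sidford [10] costs about $k^{1/3}$ at that accuracy. The recent $T^{-3}$ rates over the $\ell_1$ ball [11, 12] involve the global Euclidean smoothness. Methods that sample rows and columns [13] lie outside the product model. They can be nearly linear for dense matrices, but their bounds do not give input-sparsity time. Near-optimal diagonal preconditioners for a whole matrix are computed in [14]. The step sizes we compete with depend instead on the unknown solution.

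**Techniques.** We use exponentiated gradient updates [15], a multi-scale entropy as in [16], and the acceleration scheme of [17]. Giving larger steps to smaller scales follows [1]. Our filter borrows from packing semidefinite programming [18, 19] and from spectral outlier scores [20]. Infeasible projections appear in online learning [21]. Our main technical step is an infeasible *entropic* projection that costs poly-logarithmically many products and has negligible error. The lower bound uses a resisting oracle in the sense of [22].

## 2 Model and Algorithms

The columns of $X$ have norm at most $\sqrt n$. A *product* is one evaluation of $v\mapsto Xv$ or $u\mapsto X^{\mathsf T}u$, and arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1_J$ for an indicator vector, and $\lesssim$ for inequality up to an absolute constant. Let
$$\rho_S=\|X_S\|^2/n,\qquad \zeta=X^{\mathsf T}\xi/n .$$

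**Definition 1 (Restricted Eigenvalue).** The design satisfies $\mathrm{RE}(k,\gamma)$ if $\|Xh\|^2/n\ge\gamma\|h\|^2$ whenever $\|h\|_1\le8\sqrt k\|h\|$.

This is the form of the condition used in [23], and it forces $\gamma\le1$. It follows from a lower bound of $2\gamma$ on the sparse eigenvalues of order $O(k/\gamma)$ [23, Section 8]. Thus the lower half of the RIP, or the usual uniform RE condition, suffices at that order.

Let $A$ be a multiple of $X$ whose columns $a_j$ have norm at most one. We consider objectives
$$F(w)=f(w)+\sum_j\mu_j|w_j|,\qquad f(w)=\varphi(Aw),$$
where $\varphi$ is convex with a $1$-Lipschitz gradient and $\mu_j\ge0$. This covers the squared and logistic losses, with or without a penalty.

**Definition 2 (Oracle Step Sizes).** A vector $m\in[0,1]^d$ is *stable* if $A\operatorname{diag}(m)A^{\mathsf T}\preceq I$. With the convention $0/0=0$, let
$$N(w)^2=\inf_{m\text{ stable}}\ \sum_j w_j^2/m_j .$$

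Accelerated proximal gradient descent, started at zero with stable step sizes $m_j$, satisfies $F(w_T)-F(w^\circ)\lesssim T^{-2}\sum_j(w_j^\circ)^2/m_j$. An oracle that tunes $m$ to $w^\circ$ therefore gets the rate $N(w^\circ)^2/T^2$.

**Parametrization.** Fix an integer $\ell\ge10$, a scale $B>0$ and a set $W\subseteq\{1,\dots,d\}$. Put $\beta_{\min}=2^{-\ell}B$. Each coordinate $j\notin W$ gets $2(\ell+1)$ *copies*, one for each signed scale in $\{\pm2^r\beta_{\min}:0\le r\le\ell\}$. Copy $i$ has coordinate $j(i)$, scale $\beta_i$ and weight $x_i\ge0$. A state $z=(v,x)$, with $v\in\mathbb R^W$, represents the vector
$$w(z)_j=v_j\quad(j\in W),\qquad w(z)_j=\sum_{i:\,j(i)=j}\beta_ix_i\quad(j\notin W).$$
We also set
$$K(x)=\sum_ix_i\,a_{j(i)}a_{j(i)}^{\mathsf T},\quad \omega_i=\beta_i^2/\beta_{\min}^2,\quad p=8\ell+1,\quad Q=2p\ell,\quad P=48p^2Q .$$

**Filter.** The input is a positive vector $\tilde x$.

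1. Put $u_i=1+\max\{0,\log(\tilde x_i/3)\}$ and $x^{(0)}_i=(1+1/p)^{-Q}\min\{\tilde x_i,3\}$.
2. For $q=0,\dots,Q-1$, let $K_q=K(x^{(q)})/P$. Draw a fresh standard Gaussian matrix $\Gamma\in\mathbb R^{n\times60\ell}$ and compute the scores
$$\tilde\psi^{(q)}_i=\|\Gamma^{\mathsf T}K_q^{4\ell}a_{j(i)}\|^2/(60\ell).$$
Permanently *freeze* each copy with $\tilde\psi_i^{(q)}>\omega_iu_i$. Multiply the unfrozen weights by $1+1/p$ to obtain $x^{(q+1)}$.
3. Put $\chi_i=\min\{1,\max_q\tilde\psi^{(q)}_i/(\omega_iu_i)\}$ and return $x'_i=e^{-\chi_i}x_i^{(Q)}$.

The scores of a round are read from the rows of $A^{\mathsf T}K_q^{4\ell}\Gamma$, which takes $60\ell p$ products. One call thus uses $O(\ell^4)$ products and $O(\ell^4(n+d))$ further operations.

**Algorithm 1.** The parameters are $\ell,B,W,L,T$ and a starting point $c$ supported on $W$. Let $\eta_t=(t+1)/(2L)$ and $H_t=t(t+1)/(4L)$, so that $H_{t+1}=H_t+\eta_t$. Start from $z_0=\bar z_0=(c_W,\alpha\mathbf 1)$ with $\alpha=2^{-4\ell}$. For $t=0,\dots,T-1$:

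1. Set $z'_t=(H_t\bar z_t+\eta_tz_t)/H_{t+1}$ and $g=\nabla f(w(z_t'))$.
2. Let $v_{t+1}$ minimize $\eta_t\sum_{j\in W}(g_jv_j+\mu_j|v_j|)+\frac12\|v-v_t\|^2$ over $\|v\|_\infty\le B$.
3. Set $\tilde x_i=x_{t,i}\exp\big(-\eta_t(\beta_ig_{j(i)}+|\beta_i|\mu_{j(i)})/\beta_i^2\big)$ and $x_{t+1}=\mathrm{Filter}(\tilde x)$.
4. Set $z_{t+1}=(v_{t+1},x_{t+1})$ and $\bar z_{t+1}=(H_t\bar z_t+\eta_tz_{t+1})/H_{t+1}$.

Return $\bar z_T=(\bar v,\bar x)$ and $\hat w=w(\bar z_T)$.

**Algorithm 2.** The parameters are $\rho\ge1$, $\gamma$, $\lambda$ and $\ell$. Put
$$A=\frac{X}{\sqrt{n\rho}},\qquad f(w)=\frac{\|Xw-y\|^2}{2n\rho},\qquad \lambda_0=\frac{\|X^{\mathsf T}y\|_\infty}{n}+\lambda,$$
$$B=\frac{\lambda_0\sqrt d}{\gamma},\qquad\theta=\frac1{9\cdot10^4\,\ell^2},\qquad L=\frac{8\ell P}{\theta}.$$
Let $T$ be the least integer with $H_T\ge10^4\ell\rho/\gamma$. Start from $c=0$ and $W=\emptyset$. For $s=0,\dots,2\ell-1$:

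1. Let $\lambda_s=\max\{\lambda,2^{-s}\lambda_0\}$. Set $\mu_j=\lambda_s/\rho$ if $|c_j|\le36\lambda_s/\gamma$, and $\mu_j=0$ otherwise.
2. Run Algorithm 1 to obtain $(\bar v,\bar x)$.
3. Delete the copies with $\bar x_i<\theta$, and let $c$ be the vector represented by the remaining state. Add the coordinates of the remaining copies to $W$.

Return $c$.

## 3 Main Results

Our first theorem makes no sparsity or eigenvalue assumption.

**Theorem 1 (Oracle Step Sizes).** Let $R>0$ satisfy $R\ge\|\nabla f(0)\|_\infty$, and let $2^\ell\ge\max\{4d^3,T\}$. Run Algorithm 1 with $W=\emptyset$, $B=2dR$ and $L=8P$. It uses $O(\ell^4T)$ products. With probability at least $1-2^{-\ell}$, simultaneously for all $w^\circ$ with $\|w^\circ\|_\infty\le R$,
$$F(\hat w)-F(w^\circ)\ \lesssim\ \ell^5\,\frac{N(w^\circ)^2+2^{-\ell}R^2}{T^2}.$$

A crude bound $R$ costs only logarithmic factors. If $w^\circ$ has support $J$, then $N(w^\circ)^2\le\max\{1,\|A_J\|^2\}\|w^\circ\|^2$. This is Nesterov's rate for the problem restricted to $J$, although the algorithm knows nothing about $J$. In general $N$ has the following description.

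**Corollary 1 (All Sign-Invariant Geometries).** If the columns of $A$ have unit norm, then
$$\max_{\epsilon\in\{\pm1\}^d}\|A(\epsilon\odot w)\|^2\ \le\ N(w)^2\ \le\ \frac\pi2\max_{\epsilon\in\{\pm1\}^d}\|A(\epsilon\odot w)\|^2 ,$$
where $\odot$ is the coordinate-wise product. In particular, Theorem 1 holds with $N(w^\circ)$ replaced by $\|A\|_{q\to2}\|w^\circ\|_q$ for all $q\in[1,\infty]$ at once.

We now turn to sparse recovery.

**Theorem 2 (Sparse Recovery under RE).** Suppose that $X$ satisfies $\mathrm{RE}(k,\gamma)$. Let $\rho\ge\max\{1,\rho_S\}$, $\lambda\ge2\|\zeta\|_\infty$ and $0<\varepsilon\le\lambda/\gamma$. Take
$$\ell=\Big\lceil\log_2\frac{Cd\rho\lambda_0}{\gamma^2\varepsilon}\Big\rceil$$
for a large enough absolute constant $C$. Then Algorithm 2 uses $O(\ell^9\sqrt{\rho/\gamma})$ products. With probability at least $1-2^{-\ell}$, its output satisfies
$$\|c-w^\star\|\le\frac4\gamma\Big(\|\zeta_S\|+\lambda\sqrt{k_\lambda}\Big)+\varepsilon,\qquad k_\lambda=\big|\{j\in S:|w_j^\star|\le72\lambda/\gamma\}\big| .$$

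The total running time is $\widetilde O\big((\operatorname{nnz}(X)+n+d)\sqrt{\rho/\gamma}\big)$. Without noise, the choice $\lambda=\gamma\varepsilon$ gives error at most $5\sqrt k\,\varepsilon$.

The factor $\sqrt{\rho/\gamma}$ cannot be improved in general. The case $n=d=k$ contains linear systems with condition number $\sqrt{\rho/\gamma}$. For these, randomized algorithms need a number of products at least proportional to the condition number [24, Theorem 1.1].

**Corollary 2 (Minimax Rates and Instance Adaptivity).** In Theorem 2, let $\xi$ have independent $\sigma^2$-sub-Gaussian entries. For $\delta\in(0,1)$, take $\lambda=2\sigma\sqrt{2\log(2d/\delta)/n}$ and $\varepsilon=\sigma/\sqrt n$. With probability at least $1-2\delta-1/d$,
$$\|c-w^\star\|^2\lesssim\frac{\sigma^2}{\gamma^2n}\Big(k+\rho_S\log\frac1\delta+k_\lambda\log\frac{2d}\delta\Big).$$

Since $\rho_S\le k$ and $k_\lambda\le k$, for constant $\gamma$ and $\delta$ this is $O(k\sigma^2\log d/n)$, the minimax rate for polynomially sublinear sparsity. If all nonzero coefficients exceed $72\lambda/\gamma$ in magnitude, it is $O(k\sigma^2/n)$, the rate of oracle least squares.

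**Corollary 3 (Correlated Designs).** Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma_{jj}\le1/2$ and $\Sigma\succeq\gamma_0I$. Suppose that $d\ge2$ and $n\ge Ck\log d/\gamma_0$. With probability $1-O(e^{-\Omega(n)})$, Theorem 2 applies with $\gamma=\gamma_0/64$ and $\rho=\max\{1,9\|\Sigma_{SS}\|\}$.

Our last theorem shows why a random ingredient is needed. Call a gradient method *symmetric* if $w_0$ has equal coordinates, and $w_{t+1,i}=w_{t+1,j}$ whenever the gradients of the squared loss at $w_0,\dots,w_t$ all agree in coordinates $i$ and $j$. Examples include both algorithms of [1] and, from a zero start, proximal gradient methods for the lasso with or without momentum.

**Theorem 3 (Randomization Is Necessary).** Call a noiseless instance *benign* if
$$X^{\mathsf T}X/n\succeq I/10,\qquad X_S^{\mathsf T}X_S/n=I/2,\qquad\|w^\star\|=1 .$$

1. Let $1\le T\le k^{1/8}/2$. There are $n,d=O(k^{5/4})$ such that every deterministic algorithm that sees $y$ and makes at most $T$ products has $\|\hat w-w^\star\|\ge1/\sqrt2$ on some benign instance.
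2. Let $1\le T\le k^{1/3}/4$. There is a benign instance with $n,d=O(k^{4/3})$ on which every symmetric method has $\|w_t-w^\star\|\ge1/\sqrt2$ for all $t\le T$.

By Theorem 2, Algorithm 2 solves these instances to accuracy $1/k$ with $O(\log^9k)$ products. Theorem 1 has no deterministic counterpart either. Indeed, with $A=X/\sqrt n$, a benign instance has $N(w^\star)\le1$, while an error of $1/\sqrt2$ forces an excess loss of at least $1/40$.

## 4 Proof Sketch

This section gives the ideas. Complete proofs are in the appendix.

**Local Smoothness.** Consider a single scale, so that $w=x\ge0$. The Cauchy–Schwarz inequality gives
$$\|A(x'-x)\|^2\le\|K(x)+K(x')\|\sum_i\frac{(x_i'-x_i)^2}{x_i+x_i'}\le2\|K(x)+K(x')\|\,\mathrm{KL}(x',x).$$
The usual analysis bounds $\|K(x)\|$ by its trace, which is of order $k$. For the target $x^\circ=\mathbf 1_S$, however, $\|K(x^\circ)\|=\|A_S\|^2$. If we could project every iterate onto the convex set $\{x:\|K(x)\|\le\|A_S\|^2\}$, multiplicative updates could take the oracle's step size.

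**An Infeasible Projection.** That projection is a semidefinite problem, and acceleration is sensitive to errors in solving it. The analysis, though, uses only two properties. The output must have a small spectral norm, and it must satisfy the projection's variational inequality against feasible comparators. The filter gives up a poly-logarithmic factor in the first property and obtains the second almost exactly. Scores accurate to a factor of two are enough for this, and a small random sketch provides them.

**Scales.** A coordinate $w_j^\circ$ with oracle step size $m_j$ is represented by a copy of scale about $|w_j^\circ|/m_j$ and weight about $m_j$. Its contribution to the weighted entropy is then about $(w_j^\circ)^2/m_j$. One run therefore competes with every stable $m$.

**Restarts.** After a restart, the error is no longer supported on $S$. We exempt the previously selected coordinates $W$ from filtering. They were selected from filtered weights, so $\|A_W\|^2$ grows only additively from stage to stage.

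## 5 Further Improvements

**Logarithmic Factors and Penalties.** The constants and the powers of $\ell$ are large, and we make no claim about practical speed. Algorithm 2 needs bounds on $\rho_S$ and $\gamma$, and it uses an explicit penalty, unlike the algorithms of [1]. We also do not obtain their coordinate-wise error bounds.

**Outlying Eigenvalues.** If $X_S$ has a few large singular values, as in the equicorrelated experiment of [1], conjugate gradients on $S$ needs far fewer than $\sqrt{\rho_S/\gamma}$ steps. We do not know whether this can be matched efficiently when the other columns are arbitrary.

# Appendix

Appendix A analyzes the filter and proves Theorem 1. Appendix B proves Theorem 2 and the corollaries. Appendix C proves Theorem 3.

## A Proof of Theorem 1

### A.1 Set Up

Throughout this appendix we assume
$$2^\ell\ge\max\{d,T\},\quad\|\nabla f(0)\|_\infty\le B,\quad\|c\|_\infty\le6B,\quad L\ge\max\{8P,2\|A_W\|^2\}.\tag{1}$$
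There are at most $2d(\ell+1)\le2^{2\ell}$ copies, and $\omega_i\le2^{2\ell}$. Hence $\sum_i\omega_i\le2^{4\ell}$.

The filter always returns weights in $(0,3]$. Every vector $w$ at which Algorithm 1 takes a gradient therefore has $\|w\|_\infty\le6B$, and so $\|g\|_\infty\le B+\|Aw\|\le7dB$. Since $\eta_t\le2^{\ell-1}$, every call of the filter has
$$u_i\le1+\eta_t\|g\|_\infty/\beta_{\min}\le2^{4\ell}.\tag{2}$$

Define the exact scores $\psi_i^{(q)}=a_{j(i)}^{\mathsf T}K_q^{p-1}a_{j(i)}$. Let $\mathcal E$ be the event that
$$\psi_i^{(q)}/2\le\tilde\psi_i^{(q)}\le2\psi_i^{(q)}$$
for all copies, in every round of every call. Given the past, $\tilde\psi_i^{(q)}$ equals $\psi_i^{(q)}$ times an average of $60\ell$ squared standard normals. By the Chernoff bound, this average lies outside $[1/2,2]$ with probability at most $2e^{-5\ell}$. There are at most $d$ distinct scores per round, so
$$\Pr(\mathcal E^c)\le2dQTe^{-5\ell}\le2^{-3\ell}.$$
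The rest of the argument is deterministic on $\mathcal E$.

### A.2 The Key Propositions

The first proposition says that the filter can replace a projection.

**Proposition 1.** On $\mathcal E$, the output $x'$ of each call satisfies $K(x')\preceq2PI$. Moreover, for every $x^\circ$ with entries in $[0,1]$ and $K(x^\circ)\preceq I$,
$$\sum_i\omega_i\,(x_i^\circ-x_i')\log\frac{\tilde x_i}{x_i'}\le2^{-\ell}.\tag{3}$$

The second is a warm-started form of Theorem 1.

**Proposition 2.** Let $m$ be stable. Let $\|w^\circ\|_\infty\le B$, with $|w_j^\circ|\le Bm_j$ for $j\notin W$. Put
$$E=\|w_W^\circ-c_W\|^2+\sum_{j\notin W}(w_j^\circ)^2/m_j+d\beta_{\min}^2 .$$
On $\mathcal E$, the output of Algorithm 1 satisfies $K(\bar x)\preceq2PI$ and
$$F(\hat w)-F(w^\circ)\le\frac{6\ell E}{H_T},\qquad\sum_i\beta_i^2\bar x_i\le13\ell E+2H_T\big(F(w^\circ)-\inf F\big).$$

### A.3 A Technical Lemma

**Lemma A.1.** If $0\preceq\Delta\preceq K/p$, then $\operatorname{tr}(K+\Delta)^p\le\operatorname{tr}K^p+2p\operatorname{tr}(K^{p-1}\Delta)$.

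*Proof.* Work on the range of $K$ and put $Y=K^{-1/2}\Delta K^{-1/2}$, so that $0\preceq Y\preceq I/p$. The Lieb–Thirring inequality [25] states that $\operatorname{tr}(UVU)^p\le\operatorname{tr}(U^pV^pU^p)$ for $U,V\succeq0$ and $p\ge1$. Apply it with $U=K^{1/2}$ and $V=I+Y$, and use $(I+Y)^p\preceq I+2pY$. ∎

### A.4 Proof of Proposition 1

Let $\Phi_q=\operatorname{tr}K_q^p$, which is nondecreasing in $q$, and let
$$Z=\sum_i\omega_iu_i\chi_ix_i' .$$

**Growth of the potential.** Since $(1+1/p)^{-Q}\le2^{-2\ell}$, we have $\operatorname{tr}K_0\le3/P$ and hence $\Phi_0\le2^{-p}$.

A copy that is increased in round $q$ has $\tilde\psi_i^{(q)}\le\omega_iu_i$. By the definition of $\chi_i$, it then has $\psi_i^{(q)}\le2\tilde\psi_i^{(q)}\le2\omega_iu_i\chi_i$. Lemma A.1 gives
$$\Phi_{q+1}-\Phi_q\le\frac{2p}P\sum_i\big(x_i^{(q+1)}-x_i^{(q)}\big)\psi_i^{(q)}\le\frac{4p}P\sum_i\big(x_i^{(q+1)}-x_i^{(q)}\big)\omega_iu_i\chi_i .$$
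Summing over $q$ and using $x_i^{(Q)}\le3x_i'$, we obtain
$$\Phi_Q\le2^{-p}+12pZ/P.\tag{4}$$
By (2), $Z\le3\cdot2^{8\ell}$. Hence $\Phi_Q\le1+2^{8\ell}\le2^p$ and $\|K_Q\|\le2$. As $x'\le x^{(Q)}$, this proves the first claim.

**A bound for each copy.** Put $e_i=\log(\tilde x_i/x_i')$. We claim that
$$e_i(x_i^\circ-x_i')\le u_i\chi_i\,(p\,x_i^\circ-x_i').\tag{5}$$
There are three cases.

1. If $i$ is frozen, then $\chi_i=1$ and $u_i\le e_i\le u_i+Q\log(1+1/p)\le pu_i$.
2. If $i$ is never frozen and $\tilde x_i\le3$, then $u_i=1$ and $e_i=\chi_i$.
3. If $i$ is never frozen and $\tilde x_i>3$, then $x_i'=3e^{-\chi_i}\ge1\ge x_i^\circ$ and $e_i=u_i-1+\chi_i\ge u_i\chi_i$.

Each case implies (5).

**The cost to the comparator.** We have $\omega_iu_i\chi_i\le2\sum_q\psi_i^{(q)}$. Since $K(x^\circ)\preceq I$,
$$\sum_i\omega_iu_i\chi_ix_i^\circ\le2\sum_{q<Q}\operatorname{tr}\big(K_q^{p-1}K(x^\circ)\big)\le2\sum_{q<Q}\operatorname{tr}K_q^{p-1}.$$
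The matrix $K_q$ has at most $d$ nonzero eigenvalues. Splitting them at $1/2$ gives $\operatorname{tr}K_q^{p-1}\le2\Phi_Q+d\,2^{1-p}$. By (4) and (5), the left side of (3) is therefore at most
$$2pQ\big(2\Phi_Q+d\,2^{1-p}\big)-Z\le4pQd\,2^{1-p}+\Big(\frac{48p^2Q}{P}-1\Big)Z .$$
The last term is zero by the choice of $P$. The first is at most $4pQ\,2^{-7\ell}\le2^{-\ell}$. ∎

### A.5 Proof of Proposition 2

For $a\ge0$ and $b>0$, write $\mathrm{kl}(a,b)=a\log(a/b)-a+b$. We use the inequalities
$$\mathrm{kl}(a,b)\ge\frac{(a-b)^2}{2(a+b)},\qquad b\le2\,\mathrm{kl}(a,b)+2a.\tag{6}$$
The first follows from Taylor's theorem, and the second from $\mathrm{kl}(a,b/2)\ge0$. Define
$$\mathcal D(z,z')=\tfrac12\|v-v'\|^2+\sum_i\beta_i^2\,\mathrm{kl}(x_i,x_i'),$$
$$\Pi(z)=\sum_{j\in W}\mu_j|v_j|+\sum_i\mu_{j(i)}|\beta_i|x_i,\qquad G(z)=f(w(z))+\Pi(z).$$
By the triangle inequality, $G(z)\ge F(w(z))$.

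**The comparator.** Set $v^\circ=w_W^\circ$. For each $j\notin W$ with $w_j^\circ\ne0$, take the copy $i$ of the same sign whose scale $|\beta_i|$ is smallest subject to $|\beta_i|\ge|w_j^\circ|/m_j$. Give it weight $x_i^\circ=w_j^\circ/\beta_i\le m_j$, and give all other copies weight zero.

Then $w(z^\circ)=w^\circ$, $G(z^\circ)=F(w^\circ)$ and $K(x^\circ)\preceq I$. Each chosen copy has $\beta_i^2x_i^\circ\le\max\{2(w_j^\circ)^2/m_j,\beta_{\min}^2\}$. Thus $\sum_i\beta_i^2x_i^\circ\le2E$, and
$$\mathcal D(z^\circ,z_0)\le\tfrac12E+2E\log\tfrac1\alpha+\alpha\sum_i\beta_i^2\le6\ell E-\beta_{\min}^2.\tag{7}$$

**Smoothness.** We have $K(x_0)\preceq I$, so Proposition 1 gives $K(x_t)\preceq2PI$ for all $t$. The same bound holds for $\bar x$, which is a convex combination of $x_1,\dots,x_T$. By Cauchy–Schwarz,
$$\Big\|\sum_i\beta_i(x_{t+1,i}-x_{t,i})a_{j(i)}\Big\|^2\le\|K(x_t+x_{t+1})\|\sum_i\beta_i^2\frac{(x_{t+1,i}-x_{t,i})^2}{x_{t,i}+x_{t+1,i}} .$$
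Combining this with (6) and the condition on $L$ in (1) gives
$$\tfrac12\|A(w(z_{t+1})-w(z_t))\|^2\le L\,\mathcal D(z_{t+1},z_t).\tag{8}$$

**One step.** Apply the identity
$$\mathrm{kl}(a,b)-\mathrm{kl}(a,b')-\mathrm{kl}(b',b)=(a-b')\log(b'/b)$$
with $(a,b,b')=(x_i^\circ,x_{t,i},x_{t+1,i})$. Multiplied by $\beta_i^2$, its right side equals
$$\eta_t\big(\beta_ig_{j(i)}+|\beta_i|\mu_{j(i)}\big)(x_{t+1,i}-x_i^\circ)-\beta_i^2(x_i^\circ-x_{t+1,i})\log\frac{\tilde x_i}{x_{t+1,i}} .$$
Sum over $i$ and use (3). Then add the corresponding inequality for $v_{t+1}$, which minimizes a $1$-strongly convex function over a box containing $v^\circ$. The result is
$$\begin{aligned}&\eta_t\big[\langle g,w(z_{t+1})-w^\circ\rangle+\Pi(z_{t+1})-\Pi(z^\circ)\big]\\&\qquad\le\mathcal D(z^\circ,z_t)-\mathcal D(z^\circ,z_{t+1})-\mathcal D(z_{t+1},z_t)+2^{-\ell}\beta_{\min}^2 .\end{aligned}\tag{9}$$

**Acceleration.** Let $f_t\le f$ be the linearization of $f$ at $w(z_t')$. We have $\bar z_{t+1}-z_t'=(\eta_t/H_{t+1})(z_{t+1}-z_t)$ and $L\eta_t^2\le H_{t+1}$. The smoothness of $\varphi$ and (8) give
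$$\begin{aligned}H_{t+1}f(w(\bar z_{t+1}))&\le H_{t+1}f_t(w(\bar z_{t+1}))+\mathcal D(z_{t+1},z_t)\\&\le H_tf(w(\bar z_t))+\eta_t\big[f(w^\circ)+\langle g,w(z_{t+1})-w^\circ\rangle\big]+\mathcal D(z_{t+1},z_t).\end{aligned}$$
By (9) and the convexity of $\Pi$, the quantity $H_t(G(\bar z_t)-F(w^\circ))+\mathcal D(z^\circ,z_t)$ increases by at most $2^{-\ell}\beta_{\min}^2$ per step. Since $T\le2^\ell$, (7) yields
$$H_t\big(G(\bar z_t)-F(w^\circ)\big)+\mathcal D(z^\circ,z_t)\le6\ell E\qquad(t\le T).$$
Taking $t=T$ proves the bound on $F(\hat w)$.

The same display gives $\mathcal D(z^\circ,z_t)\le6\ell E+H_T(F(w^\circ)-\inf F)$. By (6), $\sum_i\beta_i^2x_{t,i}\le2\mathcal D(z^\circ,z_t)+4E$. Averaging over $t$ proves the remaining bound. ∎

### A.6 Proof of Theorem 1

The conditions (1) hold. Let $m$ be stable. Since $\|A\|^2\le d$, the vector $m'=(m+\mathbf 1/d)/2$ is stable too, and $|w_j^\circ|\le R\le Bm_j'$. Proposition 2 applies to $m'$ with
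$$E\le2\sum_j(w_j^\circ)^2/m_j+4d^3\,4^{-\ell}R^2 .$$
Now use $4d^3\le2^\ell$, $H_T\ge T^2/(32P)$ and $P=O(\ell^4)$, and take the infimum over $m$. The event $\mathcal E$ does not depend on $w^\circ$ or $m$. ∎

## B Proof of Theorem 2

### B.1 Set Up and Cost

Dividing $X$ and $y$ by $\sqrt\rho$ divides $\gamma$ and $\zeta$ by $\rho$. If we also divide $\lambda$ by $\rho$ and then replace $\rho$ by $1$, the algorithm, $\ell$ and the claimed bounds are unchanged. We may therefore assume $\rho=1$. Then $\gamma\le1$ and $m=\mathbf 1_S$ is stable.

We have $L=O(\ell^7)$, so $T=O(\ell^4/\sqrt\gamma)$. Since $2^\ell\ge Cd/\gamma$, this is at most $2^\ell$ when $C$ is large. The $2\ell$ stages use $O(\ell^5T)=O(\ell^9/\sqrt\gamma)$ products in total. The minimality of $T$ and the choice of $\ell$ give
$$10^4\ell/\gamma\le H_T\le3\cdot10^4\ell/\gamma,\qquad\sqrt d\,\beta_{\min}\le\varepsilon .$$

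By RE,
$$\gamma\|w^\star\|^2\le\langle w^\star,X^{\mathsf T}y/n-\zeta\rangle\le\lambda_0\sqrt k\,\|w^\star\|.$$
Hence $\|w^\star\|\le\lambda_0\sqrt k/\gamma\le B$. Also $\|\nabla f(0)\|_\infty\le B$, and $\|c\|_\infty\le6B$ at every stage.

Suppose that $\mathcal E$ holds in a stage. The set $J$ added to $W$ then satisfies $\theta A_JA_J^{\mathsf T}\preceq K(\bar x)\preceq2PI$. By induction, $\|A_W\|^2\le4\ell P/\theta=L/2$ throughout. Thus, with probability at least $1-2\ell\,2^{-3\ell}\ge1-2^{-\ell}$, both (1) and $\mathcal E$ hold in all stages. We work on this event.

### B.2 One Stage

Let $D_s=\|c-w^\star\|$ at the start of stage $s$, and let $\nu_s=\|\zeta_S\|+\lambda_s\sqrt{k_{\lambda_s}}$. Note that $\nu_s\le\frac32\lambda_s\sqrt k$.

**Lemma B.1.** If $D_s\le36\lambda_s\sqrt k/\gamma$, then $D_{s+1}\le D_s/4+3\nu_s/\gamma+\varepsilon/8$.

*Proof.* Put $\tau=36\lambda_s/\gamma$, and let $U=\{j:|c_j|>\tau\}$ be the set of unpenalized coordinates. Counting the coordinates where $|c_j-w_j^\star|>\tau$ gives
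$$|U\setminus S|\le D_s^2/\tau^2\le k,\qquad|S\setminus U|\le k_{\lambda_s}+D_s^2/\tau^2 .$$
Hence the quantity $\nu=\|\zeta_S\|+\frac12\lambda_s\sqrt{|U\setminus S|}+\lambda_s\sqrt{|S\setminus U|}$ satisfies
$$\nu\le2\lambda_s\sqrt k,\qquad\nu\le\nu_s+\gamma D_s/24.\tag{10}$$

Expanding the square and using $\|\zeta\|_\infty\le\lambda_s/2$, we find that for every $h$,
$$F(w^\star+h)-F(w^\star)\ge\tfrac12\|Ah\|^2+\tfrac12\lambda_s\|h_{(S\cup U)^c}\|_1-\nu\|h\| .$$
If $\|h\|_1\le8\sqrt k\|h\|$, then RE applies. Otherwise $\|h_{(S\cup U)^c}\|_1\ge6\sqrt k\|h\|$, because $|S\cup U|\le2k$. In both cases,
$$F(w^\star+h)-F(w^\star)\ge\min\Big\{\tfrac\gamma2\|h\|^2-\nu\|h\|,\ \lambda_s\sqrt k\,\|h\|\Big\}.\tag{11}$$
In particular, $F(w^\star)-\inf F\le\nu^2/(2\gamma)$.

Apply Proposition 2 with $w^\circ=w^\star$ and $m=\mathbf 1_S$. As $c$ is supported on $W$, we have $\sqrt E\le D_s+\varepsilon\le37\lambda_s\sqrt k/\gamma$. The proposition gives $F(\hat w)-F(w^\star)\le6\cdot10^{-4}\gamma E$. By (11),
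$$\|\hat w-w^\star\|\le\max\Big\{\frac{2\nu}\gamma+\frac{\sqrt{12E}}{100},\ \frac{222\sqrt E}{10^4}\Big\}\le\frac{2\nu}\gamma+0.04\sqrt E .$$

Let $c'$ be the vector obtained after deleting the small copies. Each coordinate has at most $2(\ell+1)\le3\ell$ copies. Cauchy–Schwarz and Proposition 2 give
$$\|c'-\hat w\|^2\le3\ell\theta\sum_i\beta_i^2\bar x_i\le3\ell\theta\Big(13\ell E+3\cdot10^4\ell\frac{\nu^2}{\gamma^2}\Big)\le\frac{5E}{10^4}+\frac{\nu^2}{\gamma^2}.$$
Therefore $D_{s+1}\le3\nu/\gamma+(D_s+\varepsilon)/8$, and (10) completes the proof. ∎

### B.3 Conclusion

The hypothesis of Lemma B.1 holds for $s=0$. If it holds for $s$, then
$$D_{s+1}\le\big(9+\tfrac92+\tfrac18\big)\lambda_s\sqrt k/\gamma\le36\lambda_{s+1}\sqrt k/\gamma ,$$
so it holds at every stage.

Since $2^{-\ell}\lambda_0\le\gamma\varepsilon\le\lambda$, we have $\lambda_s=\lambda$ for $s\ge\ell$. Iterating the lemma over the last $\ell$ stages gives
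$$D_{2\ell}\le4^{-\ell}\,\frac{36\lambda\sqrt k}\gamma+\frac4\gamma\Big(\|\zeta_S\|+\lambda\sqrt{k_\lambda}\Big)+\frac\varepsilon6 .$$
The first term is at most $36\cdot2^{-\ell}\varepsilon\le\varepsilon/2$. ∎

### B.4 Proofs of Corollaries

*Proof of Corollary 1.* For unit columns, the constraint $m_j\le1$ follows from $A\operatorname{diag}(m)A^{\mathsf T}\preceq I$. Restrict to the support of $w$ and put $Y=\operatorname{diag}(w)A^{\mathsf T}A\operatorname{diag}(w)$. A positive vector $m$ is stable exactly when $\operatorname{diag}(w_j^2/m_j)\succeq Y$. Semidefinite duality gives
$$N(w)^2=\max\{\operatorname{tr}(YZ):Z\succeq0,\ Z_{jj}=1\}.$$
For $Y\succeq0$, this value lies between $\max_\epsilon\epsilon^{\mathsf T}Y\epsilon$ and $\pi/2$ times that maximum [26]. ∎

*Proof of Corollary 2.* A union bound gives $\|\zeta\|_\infty\le\lambda/2$ with probability at least $1-\delta$. By [27], for any fixed matrix $M$,
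$$\|M\xi\|^2\le\sigma^2\big(2\|M\|_F^2+3\|M\|^2\log(1/\delta)\big)$$
with probability at least $1-\delta$. Taking $M=X_S^{\mathsf T}/n$ gives $\|\zeta_S\|^2\le\sigma^2(2k+3\rho_S\log(1/\delta))/n$. Now apply Theorem 2. ∎

*Proof of Corollary 3.* By [28, Theorem 1], with probability $1-O(e^{-\Omega(n)})$,
$$\|Xh\|/\sqrt n\ge\tfrac14\|\Sigma^{1/2}h\|-9\sqrt{\log d/n}\,\|h\|_1\qquad\text{for all }h.$$
For large $C$, this implies $\mathrm{RE}(k,\gamma_0/64)$. Chi-squared tail bounds give the column normalization with probability at least $1-de^{-n/7}$. Since $k\le n$, a standard Gaussian $n\times k$ matrix has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. Hence $\rho_S\le9\|\Sigma_{SS}\|$. ∎

## C Proof of Theorem 3

Symbols introduced in this appendix are local to it.

### C.1 A Family of Benign Instances

Fix $M\ge3$, an index $i^\star\in\{1,\dots,M\}$, and orthonormal vectors $u_0$ and $(u_i)_{i\ne i^\star}$. Let $(r_i)_{i\ne i^\star}$ be linear functionals on $\mathbb R^M$ that do not depend on $x_{i^\star}$ and that satisfy
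$$|x_j|\le\sum_{i\ne i^\star}|r_i(x)|\qquad\text{for all }x\text{ and all }j\ne i^\star.\tag{12}$$
Define a matrix $G$ by
$$Gx=\langle\mathbf 1,x\rangle\,u_0+M^{3/2}\sum_{i\ne i^\star}r_i(x)\,u_i .$$

Split $d=Mk$ coordinates into groups $S_1,\dots,S_M$ of size $k$. Let $O\in\mathbb R^{M\times d}$ have rows $\mathbf 1_{S_i}/\sqrt k$, and set
$$\frac X{\sqrt n}=\frac1{\sqrt2}\begin{pmatrix}GO\\ I-O^{\mathsf T}O\end{pmatrix},\qquad w^\star=\frac{\mathbf 1_{S_{i^\star}}}{\sqrt k}.$$
Then $y/\sqrt n=(u_0,0)/\sqrt2$ does not depend on $i^\star$. A product with $X$ or $X^{\mathsf T}$ can be computed from one product with $G$ or $G^{\mathsf T}$.

**Lemma C.1.** If each column of $G$ has squared norm at most $k$, then the columns of $X$ are normalized and the instance is benign.

*Proof.* Each column of $X/\sqrt n$ has squared norm at most $\frac12(1+1)=1$. Column $i^\star$ of $G$ is $u_0$, which gives $X_S^{\mathsf T}X_S/n=I/2$. By (12),
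$$\|x\|\le|\langle\mathbf 1,x\rangle|+2\sum_{j\ne i^\star}|x_j|\le|\langle\mathbf 1,x\rangle|+2M^{3/2}\Big(\sum_ir_i(x)^2\Big)^{1/2}\le\sqrt5\,\|Gx\| .$$
Since $O$ has orthonormal rows, it follows that $X^{\mathsf T}X/n\succeq I/10$. ∎

### C.2 Deterministic Algorithms

Let $M=T(T+1)/2+2$. Then $M^4\le81T^8\le k$. Let $G$ have $M+T+1$ rows, and fix $u_0$. An adversary defines the pairs $(r_i,u_i)$ gradually, and answers each query to $G$ or $G^{\mathsf T}$ using only $u_0$ and the pairs defined so far.

**The adversary.** Let $V_t$ be the span of the first $t$ queries to $G$. Start with $J_0=\{1,\dots,M\}$ and $E_0=0$.

When the $t$-th query to $G$ arrives, choose a matrix $Y$ with columns in $V_t$ whose restrictions to $J_{t-1}$ form a basis of the restriction of $V_t$. Choose rows $B_t\subseteq J_{t-1}$ so that the square submatrix $Y_{B_t}$ has the largest absolute determinant. Put
$$E_tx=YY_{B_t}^{-1}x_{B_t},\qquad J_t=J_{t-1}\setminus B_t .$$
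If the restriction of $V_t$ is zero, take $B_t=\emptyset$ and $E_t=0$. Then $|B_t|\le t$, and $E_t$ maps into $V_t$. It has two further properties.

(a) For $v\in V_t$, the vectors $E_tv$ and $v$ agree on $J_{t-1}$.

(b) For $i\in J_{t-1}$, $(E_tx)_i$ is a combination of the entries of $x_{B_t}$ with coefficients in $[-1,1]$. This follows from Cramer's rule and the maximality of the determinant.

Before answering, the adversary defines
$$r_i(x)=x_i-(E_{t-1}x)_i\qquad(i\in B_t).\tag{13}$$
It takes each new $u_i$ to be a unit vector orthogonal to $u_0$, to the vectors $u_{i'}$ already chosen, and to all earlier queries to $G^{\mathsf T}$. There are enough dimensions for this.

Suppose that the algorithm stops after $t_0\le T$ queries to $G$ and outputs $\hat w$. The set $J_{t_0}$ has at least two elements, and the corresponding candidates for $w^\star$ are $\sqrt2$ apart. Choose $i^\star\in J_{t_0}$ so that $\|\hat w-w^\star\|\ge1/\sqrt2$. Complete $G$ by the same rules, with $B_{t_0+1}=J_{t_0}\setminus\{i^\star\}$.

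**Consistency.** By (a), the functional $r_i$ with $i\in B_t$ vanishes on $V_{t-1}$. Each $u_i$ is orthogonal to the earlier queries to $G^{\mathsf T}$. Thus a pair defined after a query contributes nothing to its answer, and all answers agree with the final matrix. No $r_i$ depends on $x_{i^\star}$, because $i^\star$ lies in no $B_t$.

**The instance is benign.** Write $\epsilon_t=\sum_{i\in B_t}|r_i(x)|$. Since $E_{t-1}x\in V_t$, property (a) gives
$$E_tx-E_{t-1}x=E_t(x-E_{t-1}x)\qquad\text{on }J_{t-1}.$$
By (b) and (13), these entries are at most $\epsilon_t$ in absolute value. For $j\in B_t$, telescoping gives
$$|x_j|\le|r_j(x)|+\epsilon_1+\dots+\epsilon_{t-1},$$
which proves (12).

All coefficients of each $r_i$ lie in $[-1,1]$. Each column of $G$ therefore has squared norm at most $1+M^3(M-1)\le k$, and Lemma C.1 applies. This proves the first part.

### C.3 Symmetric Methods

Let $M=T+2$ and $i^\star=M$. For $i<M$, let $r_i(x)=x_i-x_{i-1}$, with $x_0=0$. Then (12) holds. The columns of $G$ have squared norm at most $1+2M^3\le55T^3\le k$, so the instance is benign.

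Write $x=Ow$ and put $r_M=r_{M+1}=0$. On the group $S_i$, the gradient of $\|Xw-y\|^2/n$ equals
$$\frac{\langle\mathbf 1,x\rangle-1+M^3\big(r_i(x)-r_{i+1}(x)\big)}{\sqrt k}\,\mathbf 1+\big((I-O^{\mathsf T}O)w\big)_{S_i}.$$
If $w$ is constant on $S_{t+1}\cup\dots\cup S_M$, then $r_i(x)=0$ for $i\ge t+2$. The gradient is then constant on $S_{t+2}\cup\dots\cup S_M$.

By induction and symmetry, $w_t$ is constant on $S_{t+1}\cup\dots\cup S_M$. For $t\le T$, it therefore takes the same value on $S_{M-1}$ and $S_M$. On these groups $w^\star$ equals $0$ and $1/\sqrt k$ respectively, so $\|w_t-w^\star\|\ge1/\sqrt2$. ∎
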